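\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\maelcd}{\textbf{MAEL}(CD)}
\newcommand{\ap}{\mathsf{AP}}
\newcommand{\cl}{\mathsf{cl}(\theta)}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\K}[1]{\mathbf{K}_{#1}}
\newcommand{\DK}{\mathbf{D}}
\newcommand{\CK}{\mathbf{C}}
\newcommand{\vp}{\varphi}
\newcommand{\D}{\Delta}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

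\begin{document}

\title{Counting duplicate-free models in the multi-agent epistemic logic
with operators of common and distributed knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the models of a formula of the epistemic logic \maelcd, which
has $k\ge 2$ agents and operators of common and distributed knowledge
for the whole set of agents. We work over a finite set of atoms and
count, up to isomorphism, the \emph{reduced} models: those that are
connected and have no two bisimilar worlds. Only two behaviours occur.
Either the formula has at most exponentially many reduced models, all of
at most exponential size, or it has $m^{((k-1)/d+o(1))m}$ reduced models
with at most $m$ worlds, for some positive integer $d$, and $2^\kappa$
reduced models of every infinite cardinality $\kappa$. A tableau-based
procedure finds in exponential time which case holds, and returns either
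the list of models or the number $d$. A satisfiable formula may have no
reduced model. We show that the existence of one is
\textbf{ExpTime}-complete when the set of atoms is part of the input,
and we axiomatize the logic of reduced models over \maelcd. It is also
the logic of common and distributed knowledge in the canonical
$\mathbf{S5}_k$ model over the same atoms.
\end{abstract}

\section{Introduction}

Multi-agent epistemic logics (\cite{FHMV95}) specify what the parts of a
system know about the system and about each other. In the logic \maelcd,
a specification may refer to the knowledge of individual agents and to
the common and distributed knowledge of all of them. Goranko and
Shkatov~\cite{GS08} gave a tableau procedure for this logic and pointed
out that its final graph is meant to represent all Hintikka structures
for the input formula at once. To turn such a structure into a model,
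where distributed knowledge is given by the intersection of the agents'
relations, they unwind it into a tree. Unwinding fills the model with
duplicates: worlds that agree on the facts, on what each agent knows
about the facts, and so on at every level.

In the present paper we ask what is left when duplicates are forbidden.
Fix a finite set of atoms, and call a model \emph{reduced} if it is
connected and no two of its worlds are bisimilar with respect to the
agents' relations. \emph{How many reduced models does a formula have?}

Duplicates cannot simply be merged, because distributed knowledge is not
invariant under bisimulation. Suppose that $p$ is the only atom and that
it is common knowledge that no agent knows whether $p$. It is consistent
to add that $p$ is distributed knowledge, but the resulting formula has
no reduced model (example~\ref{ex:ignorance}).

Let the number $k\ge2$ of agents be fixed, and let $n$ count the atoms
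and the subformulae of a formula $\theta$. We prove the following.

\begin{enumerate}
\item Either $\theta$ has at most $2^n$ reduced models, each with at
most $2^n$ worlds, or it has $m^{((k-1)/d+o(1))m}$ reduced models with
at most $m$ worlds, for an integer $1\le d\le n$, and $2^\kappa$ reduced
models of each infinite cardinality $\kappa$ (theorem~\ref{th:main}).
Some single model contains a bisimilar copy of every connected model of
$\theta$ exactly in the first case.

\item In time $2^{O(n)}$ one can find which case holds and compute the
list of reduced models, or the number $d$. With the set of atoms as part
of the input, it is \textbf{ExpTime}-complete to decide whether $\theta$
has a reduced model, and also whether it has infinitely many
(theorem~\ref{th:complexity}).

\item If $\theta$ has a reduced model, it has one with $2^{O(n)}$
worlds. The formulae valid in reduced models are those valid in the
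canonical $\mathbf{S5}_k$ model, and they are axiomatized over \maelcd\
by an explicit family of formulae. Every new validity involves both
common and distributed knowledge (section~\ref{sec:logic}).
\end{enumerate}

The closest earlier results concern the language without distributed
knowledge. Heifetz and Samet~\cite{HS98} constructed knowledge spaces of
arbitrarily high rank and concluded that no knowledge space is
universal; see also~\cite{FGHV99}. This is the case $\theta=\top$ of our
corollary~\ref{cor:universal}. Simon~\cite{Simon11} proved a dichotomy
for the connected components of the canonical model: a finitely
generated set of formulae held in common knowledge either determines a
single finite component, or is the common knowledge of uncountably many
components. Our first result is in the same spirit, but it admits
distributed knowledge, gives the growth rate of the finite models and
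the exact count in all infinite cardinalities, and comes with an
exponential-time test. Achilleos~\cite{Ach18} combined tableaux with a
bisimulation test to decide whether a formula has just one pointed model
up to bisimulation, for single-agent logics between $\mathbf K$ and
$\mathbf{S5}$.

The tension between distributed knowledge and bisimulation has been
studied under the name of \emph{full communication}
(\cite{Ger99,HLM99,Roe07,GK24}). With infinitely many atoms, forbidding
duplicates does not affect validity, since spare atoms can tell the
worlds of a finite model apart. With finitely many, the worlds have to
be told apart by higher-order knowledge, without disturbing the formula.
Our main construction does this whenever the formula has infinitely many
connected models up to bisimilarity. As in~\cite{GS08}, the two group
operators refer throughout to the whole set of agents.

\section{Syntax and semantics of \maelcd}

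\subsection{Syntax}

Let $\Sigma=\{1,\dots,k\}$, with $k\ge2$, be the set of agents, and let
$\ap$ be a finite non-empty set of atoms. Formulae are given by
\[
\vp ::= p \mid \neg\vp \mid \vp\wedge\vp \mid \K{a}\vp \mid \DK\vp \mid
\CK\vp \qquad (p\in\ap,\ a\in\Sigma).
\]
A formula is \emph{basic} if it contains neither $\CK$ nor $\DK$. For a
formula $\theta$, the set $\cl$ consists of the subformulae of $\theta$
and all atoms of $\ap$, and $n=|\cl|$. Constants hidden in $O(\cdot)$
depend only on $k$.

\subsection{Semantics}

A \emph{model} is a tuple $\M=(S,\{\R_a\}_{a\in\Sigma},L)$, where $S$ is
a non-empty set of \emph{worlds}, each $\R_a$ is an equivalence relation
on $S$, and $L(s)\subseteq\ap$ is the \emph{valuation} of $s$. Put
$\R_D=\bigcap_a\R_a$, and let $\R_C$ be the transitive closure of
$\bigcup_a\R_a$. The operators $\K a$, $\DK$ and $\CK$ are the boxes of
$\R_a$, $\R_D$ and $\R_C$. The model is \emph{connected} if
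$\R_C=S\times S$. It is a \emph{model of $\theta$} if $\theta$ is true
at one of its worlds.

A \emph{bisimulation} is a relation between worlds that preserves
valuations and satisfies the usual back and forth conditions for each
$\R_a$. Nothing is required of $\R_D$. Bisimilar worlds satisfy the same
$\DK$-free formulae. The quotient of a model by bisimilarity is again a
model, called its \emph{contraction}. If two connected models contain a
pair of bisimilar worlds, their contractions are isomorphic.

\begin{definition}
A model is \emph{reduced} if it is connected and no two distinct worlds
of it are bisimilar. Reduced models are counted up to isomorphism, and
$f_\theta(m)$ is the number of reduced models of $\theta$ with at most
$m$ worlds.
\end{definition}

\section{Hintikka structures}

For counting, it is convenient to use tableau states that decide every
subformula, as in~\cite{Pratt79,HM92}, rather than the partial states
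of~\cite{GS08}. We also treat the equivalence classes of the agents as
objects in their own right, as in the simplicial models of~\cite{GLR21}.

\subsection{States and components}

A \emph{state} is a set $\D\subseteq\cl$ such that, for formulae of
$\cl$:
\begin{itemize}\itemsep-2pt
\item $\neg\vp\in\D$ iff $\vp\notin\D$, and $\vp\wedge\psi\in\D$ iff
$\vp,\psi\in\D$;
\item if $\K a\vp$, $\DK\vp$ or $\CK\vp$ belongs to $\D$, then so does
$\vp$.
\end{itemize}
Put $\val(\D)=\D\cap\ap$. The \emph{$a$-view} $\D^a$ is the set of
formulae of $\D$ that begin with $\K a$ or $\CK$, tagged with the agent
$a$. The \emph{$D$-view} $\D^D$ is the set of formulae of $\D$ that
begin with any modal operator. The $D$-view determines every $a$-view.
Together with $\val(\D)$, it determines $\D$.

A set $X$ of states \emph{serves} an $a$-view $u$ if $X$ is non-empty,
all its members have $a$-view $u$, and for each $\K a\vp\in\cl$ not in
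$u$, some member of $X$ omits $\vp$. Serving a $D$-view is defined in
the same way, with $\DK$ in place of $\K a$.

Start with all states and apply the following rule as long as possible.

\medskip\noindent\textbf{(E)} Remove $\D$ if, for some
$a\in\Sigma\cup\{D\}$, the remaining states with $a$-view $\D^a$ do not
serve that view.
\medskip

Join two surviving states if they have the same $a$-view for some
$a\in\Sigma$. All states in a connected component $T$ of this graph
contain the same formulae of the form $\CK\vp$. We call $T$ an
\emph{open component} if some state of $T$ contains $\theta$ and, for
each $\CK\vp\in\cl$ absent from its states, some state of $T$ omits
$\vp$. There are at most $2^n$ states, and so at most $2^n$ open
components.

Let $d(T)$ be the least size of a subset of $T$ that serves a $D$-view.
One witness for each missing formula $\DK\vp$ suffices, so
$1\le d(T)\le n$.

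\subsection{Structures over a component}

\begin{definition}
Let $T$ be an open component. A \emph{Hintikka structure over $T$}, or
\emph{$T$-structure}, consists of vertices and worlds. Each
\emph{vertex} carries an $a$-view for some $a\in\Sigma$, and is then
called an $a$-vertex. The \emph{worlds} form a non-empty set of tuples
$(\D,x_1,\dots,x_k)$, where $\D\in T$ and $x_a$ is a vertex with view
$\D^a$. Such a world is said to be \emph{at} each $x_a$. A \emph{cell}
is a maximal set of worlds with the same vertices and the same $D$-view.
We require:
\begin{description}\itemsep-2pt
\item[(H1)] the states of the worlds at a vertex serve the view of that
vertex;
\item[(H2)] the states of the worlds in a cell serve their common
$D$-view.
\end{description}
The structure is \emph{proper} if distinct cells have distinct tuples of
vertices. An $a$-vertex with view $u$ is \emph{full} if every $\D\in T$
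with $\D^a=u$ is the state of a world at that vertex.
\end{definition}

We regard a $T$-structure as a model: two worlds are $\R_a$-related if
they have the same $a$-vertex, and the valuation of a world is that of
its state. Since (E) no longer applies, $T$ itself is a connected
$T$-structure, whose vertices are the $a$-views of its states and whose
worlds are the tuples $(\D,\D^1,\dots,\D^k)$. We write $\Q_T$ for its
contraction.

\begin{lemma}\label{lm:truth}
A proper connected $T$-structure in which every state of $T$ occurs is a
model of $\theta$.
\end{lemma}

\begin{proof}
We show by induction that $\psi\in\cl$ is true at a world iff it belongs
to the state of that world. The Boolean cases are clear. If $\K a\vp$ is
in the view of an $a$-vertex, then all states at that vertex contain
$\vp$; otherwise one of them omits $\vp$, by (H1). The case of $\DK\vp$
is the same, using (H2), because in a proper structure the
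$\R_D$-classes are the cells. If $\CK\vp$ belongs to the states of $T$,
so does $\vp$. Otherwise some state of $T$ omits $\vp$, and a world with
that state is reachable from everywhere. Finally, some state of $T$
contains $\theta$.
\end{proof}

\begin{lemma}\label{lm:models}
Let $\M$ be a connected model of $\theta$. There are an open component
$T$ and a $T$-structure $\HH$ such that every world of $\M$ is bisimilar
to a world of $\HH$, and every $\R_D$-class of $\M$ has at least $d(T)$
elements.
\end{lemma}

\begin{proof}
Let $\D_s$ be the set of formulae of $\cl$ true at $s$. For
$a\in\Sigma\cup\{D\}$, the states $\D_s$ with $s$ in a given
$\R_a$-class serve their common $a$-view. Hence (E) never removes any
$\D_s$. As $\M$ is connected, these states lie in one component $T$, and
they witness that $T$ is open. The bound on the $\R_D$-classes follows.
Take the $\R_a$-classes, tagged with $a$, as the $a$-vertices of $\HH$,
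and the tuples $(\D_s,[s]_1,\dots,[s]_k)$ as its worlds. The graph of
the map sending $s$ to its tuple is a bisimulation.
\end{proof}

\subsection{Profiles}

For vertices $x,x'$ of the same agent, possibly in different structures,
write $x\sim x'$ if every world at either of them is bisimilar to a
world at the other. Bisimilarity is a fixed point of the back and forth
conditions, so
\begin{equation}\label{eq:sim}
(\D,\bar x)\text{ and }(\D',\bar x')\text{ are bisimilar}\iff
\val(\D)=\val(\D')\text{ and }x_a\sim x'_a\text{ for all }a.
\end{equation}

The \emph{$j$-profile} $\pi_j(x)$ of a vertex describes it to depth $j$.
Let $\pi_0(x)$ be the agent of $x$, and let
\[
\pi_{j+1}(x)=\Bigl(\pi_j(x),\ \bigl\{(\val(\D),\pi_j(x_1),\dots,
\pi_j(x_k)) : (\D,\bar x)\text{ is a world at }x\bigr\}\Bigr).
\]
For a profile $c$ of positive depth, we write $c^-$ for its first
component and $\ent(c)$ for its second, the set of its \emph{entries}.
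Iterating $c\mapsto c^-$ \emph{truncates} $c$ to any smaller depth. The
entries of a truncation of $c$ are the truncations of the entries of
$c$. By~\eqref{eq:sim} and induction, $x\sim x'$ implies
$\pi_j(x)=\pi_j(x')$ for all $j$.

\begin{definition}
Let $r$ be the number of vertices of $T$, so that $2\le r\le k2^n$. A
vertex of a $T$-structure is \emph{normal} if its $r$-profile is the
$r$-profile of some vertex of $T$. The component $T$ is \emph{tame} if
all vertices of all $T$-structures are normal, and \emph{wild}
otherwise. The formula $\theta$ is \emph{wild} if it has a wild open
component, and \emph{tame} otherwise.
\end{definition}

\section{Counting procedure for \maelcd}

\subsection{Overview of the procedure}

The procedure has three phases. The \emph{elimination phase} applies (E)
and finds the open components. The \emph{profile phase} determines which
of them are wild. The \emph{output phase} returns the answer. Only the
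second phase needs work, since the definition of tameness refers to
infinitely many structures.

\subsection{Profile phase}

Fix an open component $T$. Let $P_j$ be the finite set of pairs $(u,c)$
such that some vertex of some $T$-structure has view $u$ and $j$-profile
$c$; we say that this vertex \emph{realizes} $(u,c)$. All pairs of $P_0$
are realized in $T$. We show how to obtain $P_{j+1}$ from $P_j$.

A \emph{$j$-candidate} is a tuple $(\D,\bar c)=(\D,c_1,\dots,c_k)$ with
$\D\in T$ such that, for every agent $b$, we have $(\D^b,c_b)\in P_j$
and, if $j>0$, also $(\val(\D),\bar c^{\,-})\in\ent(c_b)$. Here
$\bar c^{\,-}=(c_1^-,\dots,c_k^-)$.

Let $(u,c)\in P_j$, where $u$ is an $a$-view. A set $X$ of
$j$-candidates, all with $\D^a=u$ and $c_a=c$, is \emph{admissible} for
$(u,c)$ if:
\begin{description}\itemsep-2pt
\item[(A1)] the states occurring in $X$ serve $u$;
\item[(A2)] when $X$ is divided into groups according to the pair
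$(\D^D,\bar c)$, the states of each group serve their $D$-view;
\item[(A3)] if $j>0$, every entry of $c$ equals
$(\val(\D),\bar c^{\,-})$ for some $(\D,\bar c)\in X$.
\end{description}
Put $\ent(X)=\{(\val(\D),\bar c):(\D,\bar c)\in X\}$.

\begin{lemma}\label{lm:step}
The set $P_{j+1}$ consists of the pairs $(u,(c,\ent(X)))$ with
$(u,c)\in P_j$ and $X$ admissible for $(u,c)$. A $T$-structure realizing
all of $P_j$ can be extended to one realizing any chosen pairs of
$P_{j+1}$, with one new vertex for each chosen pair.
\end{lemma}

\begin{proof}
If $x$ realizes $(u,c)$, then the tuples
$(\D,\pi_j(x_1),\dots,\pi_j(x_k))$, for the worlds $(\D,\bar x)$ at $x$,
form an admissible set $X$, and $\pi_{j+1}(x)=(c,\ent(X))$.

Conversely, take a $T$-structure realizing all of $P_j$; one exists, by
taking a disjoint union. Choose in it a vertex $y(u',c')$ realizing each
$(u',c')\in P_j$. Given $X$ admissible for $(u,c)$, add a new $a$-vertex
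$x$ with view $u$. For each $(\D,\bar c)\in X$, add the world with state
$\D$, with $a$-vertex $x$, and with $b$-vertex $y(\D^b,c_b)$ for
$b\ne a$. This may be done for several sets $X$ at once, with a separate
new vertex for each. By (A1) and (A2), the result is a $T$-structure.

We claim that, for $i\le j$, the old vertices keep their $i$-profiles,
and $\pi_i(x)$ is the truncation of $c$ to depth $i$. This is clear for
$i=0$. Assume it for some $i<j$. The world added for $(\D,\bar c)$ then
contributes, to the $(i+1)$-profiles of its vertices, the truncation of
$(\val(\D),\bar c^{\,-})$ to depth $i$. By the definition of a
candidate, this was already an entry of the $(i+1)$-profile of each old
vertex of that world, and it is an entry of the truncation of $c$ to
depth $i+1$. By (A3), all entries of the latter arise in this way. This
proves the claim. Its case $i=j$ gives $\pi_{j+1}(x)=(c,\ent(X))$.
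\end{proof}

Call a $j$-profile \emph{foreign} if it is not the $j$-profile of any
vertex of $T$. A vertex with a foreign $j$-profile, for some $j\le r$,
is not normal. Hence the following rule classifies $T$ correctly.

\medskip\noindent\textbf{(P)} Generate the elements of $P_1,\dots,P_r$
in turn, using lemma~\ref{lm:step}. As soon as a foreign profile
appears, stop and declare $T$ wild. If none appears, declare $T$ tame.
\medskip

Each set $P_j$ completed by (P) has at most $r^2$ elements. Starting
from $T$ and applying the second part of lemma~\ref{lm:step} at most $r$
times, we obtain:

\begin{lemma}\label{lm:witness}
If $T$ is wild, some $T$-structure with at most $2r^3$ vertices has an
abnormal vertex.
\end{lemma}

\subsection{Output phase}

If $\theta$ is wild, the procedure returns the number
\[
d=\min\{d(T): T\text{ is a wild open component}\}.
\]
If $\theta$ is tame, it evaluates $\theta$ in the models $\Q_T$, for $T$
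open, and lists those that are models of $\theta$, omitting isomorphic
repetitions. The evaluation is needed because contraction may change the
truth value of $\DK$-formulae.

\begin{example}\label{ex:ignorance}\rm
Let $k=2$, $\ap=\{p\}$, and
\[
\theta=\DK p\wedge\CK\bigwedge_{a=1,2}(\neg\K a p\wedge\neg\K a\neg p).
\]
This formula is satisfiable: take the worlds $(i,j)\in\{0,1\}^2$, let
agent 1 see $i$ and agent 2 see $j$, and let $p$ mean that $i=j$.

There is one open component $T$. It has two vertices and three states:
one with $p$ and $\DK p$, one with $p$ but without $\DK p$, and one
without $p$. By (H1), every vertex of a $T$-structure lies on a
$p$-world and on a $\neg p$-world. By induction on $j$, its $j$-profile
depends only on its agent, so $T$ is tame. The model $\Q_T$ has two
worlds and total relations, and $\DK p$ fails in it. The output is the
empty list.

Now add to $\ap$ a second atom $p'$, keeping the same formula. The
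component has six states, and the three containing $p'$ form a structure
with foreign $1$-profiles. Thus $\theta$ is now wild. A single state
containing $\DK p$ serves its $D$-view, so $d=1$.
\end{example}

\begin{example}\rm
Every positive integer occurs as $d$. Let $\lambda_1,\dots,\lambda_d$ be
conjunctions of literals describing distinct valuations, where
$d<2^{|\ap|}$, and let $\theta=\CK\bigwedge_i\neg\DK\neg\lambda_i$. The
only open component has one $D$-view and one state for each valuation. A
set of its states serves that view iff it contains the $d$ states
described by the $\lambda_i$. These $d$ states form a one-cell structure
with foreign $1$-profiles, so the component is wild.
\end{example}

\section{Correctness of the procedure}

\subsection{Tame components}

\begin{lemma}\label{lm:tame}
If $T$ is tame, every world of every $T$-structure is bisimilar to a
world of $T$.
\end{lemma}

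\begin{proof}
The partitions of the $r$ vertices of $T$ by $j$-profiles become finer
as $j$ grows, and are constant once two consecutive ones agree. So
$\pi_{r-1}$ and $\pi_r$ induce the same partition on $T$.

Let $\HH$ be a $T$-structure. Relate a world of $\HH$ to a world of $T$
if they have the same valuation and their corresponding vertices have
the same $(r-1)$-profiles. Suppose that $\pi_{r-1}(x)=\pi_{r-1}(u)$,
with $x$ in $\HH$ and $u$ in $T$. As $x$ is normal,
$\pi_r(x)=\pi_r(u')$ for some $u'$ in $T$. Then
$\pi_{r-1}(u')=\pi_{r-1}(u)$, and so $\pi_r(u)=\pi_r(u')=\pi_r(x)$. This
says that every world at $x$ is related to a world at $u$, and
conversely. Hence the relation is a bisimulation. Its domain is all of
$\HH$, since by normality such a $u$ exists for every $x$.
\end{proof}

\subsection{Wild components}

Throughout this subsection, $T$ is a wild open component. We build a
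long tube out of copies of a fixed structure, with abnormal vertices at
one end only. The distance to these vertices is invariant under
bisimulation, and it reveals the height of a vertex in the tube. Extra
vertices placed at distinct heights then give names to all the others.
Finally, an arbitrary $k$-ary relation is stored at the far end.

Say that a $1$-vertex and a vertex of another agent are \emph{linked} if
they lie on a common world. The graph of links is bipartite, and it is
connected iff the structure is. We write $\Gamma_\HH(x)$ for the set of
vertices linked to $x$ in $\HH$.

\begin{lemma}\label{lm:blocks}
There are $T$-structures $\A$ and $\B$ on the same set $V$ of
$2^{O(n)}$ vertices, with every world of $\A$ a world of $\B$, such
that:
\begin{description}\itemsep-2pt
\item[(a)] $\A$ has an abnormal vertex;
\item[(b)] $\B$ is proper and connected, all its vertices are full, and
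each $a$-view of a state of $T$ is carried by at least three vertices;
\item[(c)] if $x\ne x'$ are vertices of the same agent, then
$\Gamma_\A(x')\not\subseteq\Gamma_\B(x)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\A_0$ be the disjoint union of the structure of
lemma~\ref{lm:witness} and three copies of $T$. Let $\B_0$ have the same
vertices and, as worlds, all tuples $(\D,\bar x)$ with $\D\in T$ and
$x_a$ of view $\D^a$. This is a $T$-structure whose vertices are full.
It is connected, because $k\ge2$ and so each vertex shares a world with
a vertex of the first copy of $T$.

To obtain properness and (c), we pass to a covering. We use the standard
voltage construction, with a Sidon set of the type introduced by Erd\H
os and Tur\'an~\cite{ET41}. Choose a prime $N=2^{O(n)}$ greater than $k$
and greater than twice the number of cells of $\B_0$. Assign to each
cell two \emph{shifts} from $\{(t,t^2):t\in\mathbb Z_N\}$, using no
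shift twice. For distinct shifts $s=(t,t^2)$ and $s'=(t',t'^2)$, the
difference $s-s'$ determines $t-t'$ and $t+t'$. As $N$ is odd, it
determines $s$.

Let $\B_1$ have the vertices $(x,g)$, with $x$ in $\B_0$ and
$g\in\mathbb Z_N^2$, where $(x,g)$ has the view of $x$. Its worlds are
the tuples
\[
\bigl(\D,(x_1,g+s),(x_2,g+2s),\dots,(x_k,g+ks)\bigr),
\]
where $(\D,\bar x)$ is a world of $\B_0$, $s$ is a shift of its cell,
and $g\in\mathbb Z_N^2$. Let $\A_1$ consist of the worlds so obtained
from worlds of $\A_0$. In both structures, the worlds at $(x,g)$ project
onto the worlds at $x$. Hence (H1), fullness and profiles are preserved.
The vertices of a world of $\B_1$ determine $s$, and with it the
original cell. Hence cells are copies of cells, (H2) holds, and $\B_1$
is proper.

Let $\B$ be a connected component of $\B_1$, and let $\A$ be the
restriction of $\A_1$ to it. Paths in $\B_0$ lift to $\B_1$, so $\B$ has
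a vertex above every vertex of $\B_0$. This gives (a) and (b).

For (c), let $(x,g)\ne(x',g')$ be $a$-vertices, and choose $b\ne a$ with
$1\in\{a,b\}$. The vertex $(x',g')$ is linked in $\A$ to at least two
$b$-vertices, obtained from one world at $x'$ and its two shifts. So it
suffices to show that at most one $b$-vertex is linked in $\B$ to both
$(x,g)$ and $(x',g')$. Such a vertex has the form
\[
(y,\,g+(b-a)s)=(y,\,g'+(b-a)s'),
\]
where $s$ is a shift of a cell through $x$ and $y$, and $s'$ is a shift
of a cell through $x'$ and $y$. If $s=s'$, then the cells coincide and
$(x,g)=(x',g')$, which is excluded. Otherwise $s-s'=(g'-g)/(b-a)$
determines $s$, hence the cell and $y$, and hence the vertex.
\end{proof}

Let $(I,\prec)$ be either a finite set $\{1,\dots,v\}$, with
$\zeta\prec\xi$ iff $\xi=\zeta+1$, or an infinite cardinal with its
usual strict order. In both cases $\prec$ is well founded, and distinct
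elements have distinct sets of predecessors. For each $J\subseteq I^k$
we define a structure $\HH_J$ in which every vertex has a \emph{height}.
Put $h=2r+|V|$ and $\ell=2h+2|V|+4$.

\medskip\noindent\emph{The tube.}
Say that the $1$-vertices of $V$ \emph{fit} the even numbers and the
other vertices fit the odd numbers. For $0\le i\le\ell$, let $U_i$ be
the set of pairs $(x,i)$ with $x\in V$ fitting $i$. The \emph{tube
vertex} $(x,i)$ has height $i$ and the view of $x$. For a world $w$ of
$\B$ and $0\le i<\ell$, obtain $w^i$ from $w$ by replacing each vertex
$x$ by $(x,i)$ or $(x,i+1)$, whichever exists. The tube contains $w^i$
for all $w$ in $\A$ if $i\le r$, and for all $w$ in $\B$ if $i>r$.

\medskip\noindent\emph{Clones.}
Let $x\in V$ fit $i$, where $2h+1<i<\ell$. To add a \emph{clone of $x$
at height $i$} is to add a new vertex $y$, of height $i$ and with the
view of $x$, together with the following worlds: for every world $w$ of
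$\B$ at $x$, the world $w^{i-1}$ with $(x,i)$ replaced by $y$. These
worlds link $y$ exactly to the vertices of $\Gamma_\B(x)\times\{i-1\}$,
and they create no new links between tube vertices.

\medskip\noindent\emph{The markers.}
For every $x\in V$, add one clone $x^\circ$ of $x$ at a height $\eta(x)$
that $x$ fits. The heights $\eta(x)$ are chosen pairwise distinct, with
$2h+1<\eta(x)<\ell-2$.

\medskip\noindent\emph{The core.}
Fix a set $X\subseteq T$ of $d(T)$ states serving a $D$-view. For each
agent $a$, choose distinct vertices $x_{a,0},x_{a,1},x_{a,2}\in V$
carrying the common $a$-view of these states. For $\gamma\in\{0,1,2\}$
and $\xi\in I$, add a clone $y(a,\gamma,\xi)$ of $x_{a,\gamma}$, at
height $\ell-2$ if $a=1$ and at height $\ell-1$ otherwise. These clones
are the \emph{core vertices}. The \emph{core cell} of \emph{sort}
$(\gamma_1,\dots,\gamma_k)$ and \emph{index} $(\xi_1,\dots,\xi_k)$
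consists of the worlds
\[
\bigl(\D,\,y(1,\gamma_1,\xi_1),\dots,y(k,\gamma_k,\xi_k)\bigr),
\qquad\D\in X.
\]
We add the following core cells:
\begin{itemize}\itemsep-2pt
\item \emph{equality cells}, of every index $(\xi,\dots,\xi)$ and every
sort except $(0,\dots,0)$ and $(2,\dots,2)$;
\item \emph{order cells}, of sort $(2,\dots,2)$ and index
$(\xi,\zeta,\dots,\zeta)$, whenever $\zeta\prec\xi$;
\item \emph{data cells}, of sort $(0,\dots,0)$ and every index in $J$.
\end{itemize}

This completes the definition of $\HH_J$. Only the data cells depend on
$J$. The vertices of each world occupy two consecutive heights, and each
link joins two consecutive heights.

\begin{lemma}\label{lm:heights}
Each $\HH_J$ is a proper connected $T$-structure and a model of
$\theta$. There is a number $z$, independent of $J$, such that for
$2h<i\le\ell$ the vertices of height $i$ are exactly those at distance
$i-z$, in the graph of links, from the set of abnormal vertices.
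\end{lemma}

\begin{proof}
Every vertex of $\HH_J$ carries copies of all worlds of $\A$ at the
vertex of $V$ from which it comes, so (H1) holds. Worlds were added in
whole cells, so (H2) holds. A world of the tube contains no clone, a
world added with a clone contains exactly one, and a world of a core
cell contains $k\ge2$. Within the first two families, the vertices of a
world determine its $D$-view because $\B$ is proper. In the third there
is only one $D$-view. So $\HH_J$ is proper. Every state of $T$ occurs in
it, by (b).

We next locate the abnormal vertices. Only worlds of $\A$ are used at
vertices of height at most $r$. So, by induction on $j$, the $j$-profile
of $(x,i)$ equals that of $x$ in $\A$ whenever $i+j\le r+1$. By (a),
there is an abnormal vertex of height $0$ or $1$. On the other hand, all
vertices of height at least $r+1$ are full. So, again by induction on
$j$, a vertex of height at least $r+j$ has the same $j$-profile as its
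view has in $T$. All vertices of height at least $2r$ are therefore
normal. Let $x_*$ be an abnormal vertex of greatest height $z<2r$. The
$r$-profiles of vertices of height below $2r$ involve only heights below
$3r\le2h$, so $z$ does not depend on $J$.

A vertex of height $i\ge h$ is at distance at least $i-z$ from every
abnormal vertex. We show that it can be reached from $x_*$ in $i-z$
steps. First let it be a tube vertex $(x,i)$. Climb from $x_*$ to some
tube vertex $(x',2r)$. The graph of links of $\B$ is connected and
bipartite, and $i-2r\ge|V|$ has the right parity. So this graph has a
walk of length exactly $i-2r$ from $x'$ to $x$. Following it upwards in
the tube leads to $(x,i)$. A clone is linked to a tube vertex one level
below it, so the claim holds for clones too.

A vertex of height below $h$ can climb to height $h$ in at most $h$
steps, so its distance from $x_*$ is at most $2h-z$. This proves the
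statement about distances and shows that $\HH_J$ is connected. By
lemma~\ref{lm:truth}, it is a model of $\theta$.
\end{proof}

\begin{lemma}\label{lm:rigid}
For fixed $I$, the models $\HH_J$, $J\subseteq I^k$, are reduced and
pairwise non-isomorphic.
\end{lemma}

\begin{proof}
All the $\HH_J$ have the same vertices. Call a set $Y$ of vertices
\emph{invariant} if $x\in Y$ implies $x'\in Y$ whenever $x\sim x'$, with
$x$ taken in any $\HH_J$ and $x'$ in any $\HH_{J'}$. We show that every
singleton is invariant.

Invariant sets are closed under complements and arbitrary unions, and
the set of $a$-vertices is invariant. Moreover, let $Y_1,\dots,Y_k$ be
invariant. By~\eqref{eq:sim}, the set of $a$-vertices of the worlds
whose vertex tuple lies in $Y_1\times\dots\times Y_k$ is invariant,
provided that this set does not depend on $J$. This covers, in
particular, the set of vertices linked to an invariant set. The proviso
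will always hold below, as we never refer to data cells.

\medskip\noindent\emph{Step 1: levels.}
Let $H_i$ be the set of all vertices of height $i$. The relation $\sim$
preserves normality and hence, by~\eqref{eq:sim}, the distance to the
abnormal vertices. So $H_i$ is invariant for $i>2h$, by
lemma~\ref{lm:heights}. We show by downward induction that each $U_i$ is
invariant. First, $U_\ell=H_\ell$. For $2h<i<\ell$, the set $U_i$
consists of the vertices of $H_i$ linked to $U_{i+1}$, since no clone is
linked to a tube vertex above it. For $i\le2h$, the set $U_i=H_i$
consists of the vertices linked to $U_{i+1}$ that are not in $H_{i+2}$.

\medskip\noindent\emph{Step 2: markers and tube vertices.}
Fix $x\in V$. The singleton
$\{x^\circ\}=H_{\eta(x)}\setminus U_{\eta(x)}$ is invariant, and so is
the set $\Gamma_\B(x)\times\{\eta(x)-1\}$ of vertices linked to it.

Suppose that $\Gamma_\E(x)\times\{j\}$ is invariant, where
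$\E\in\{\A,\B\}$. Let $i=j\pm1$ be a height, and suppose that the
structure used in the tube between heights $j$ and $i$ is contained in
$\E$. Then all links from $(x,i)$ to $U_j$ end in
$\Gamma_\E(x)\times\{j\}$. By (c), no other vertex of $U_i$ of the same
agent has this property. So $\{(x,i)\}$ is invariant. Consequently, so
is the set of tube vertices linked to $(x,i)$ at the next height in the
same direction, if there is one.

Starting from $j=\eta(x)-1$, we can repeat this argument up to the top
of the tube, where only $\B$ is used, and down to the bottom, where $\B$
is followed by $\A\subseteq\B$. Thus every $\{(x,i)\}$ is invariant.

\medskip\noindent\emph{Step 3: core vertices.}
The remaining vertices, those of the core, now form an invariant set. By
(c), the sets $\Gamma_\B(x_{a,\gamma})$ for $\gamma=0,1,2$ are distinct.
So the tube vertices linked to $y(a,\gamma,\xi)$ determine $\gamma$, and
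each set $\{y(a,\gamma,\xi):\xi\in I\}$ is invariant. We may therefore
refer to the core cells of a given sort.

We proceed by induction along $\prec$. Assume that $\{y(2,2,\zeta)\}$ is
invariant for all $\zeta\prec\xi$. The $2$-vertices of the order cells
through $y(1,2,\xi)$ are exactly these vertices. This is true of no
other $y(1,2,\xi')$, because $\xi'$ has a different set of predecessors.
So $\{y(1,2,\xi)\}$ is invariant. A core vertex lies on at most one
equality cell of each sort. Hence, if one vertex of an equality cell
forms an invariant singleton, all of them do. Using the sort
$(2,1,\dots,1)$, then $(1,\dots,1)$, and then the sorts with a single
coordinate different from $1$, we find that every $\{y(a,\gamma,\xi)\}$
is invariant.

\medskip
So $x\sim x'$ implies $x=x'$. By~\eqref{eq:sim}, two bisimilar worlds of
$\HH_J$ have the same vertices and the same valuation. By properness
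they also have the same $D$-view, and so they are equal. Thus $\HH_J$ is
reduced. An isomorphism from $\HH_J$ to $\HH_{J'}$ sends each world to a
bisimilar one, and hence to a world with the same vertices. Applied to
the data cells, in both directions, this gives $J=J'$.
\end{proof}

\subsection{The number of reduced models}

\begin{theorem}[Dichotomy]\label{th:main}
Let $k\ge2$, let $\ap$ be finite and non-empty, and let $\theta$ be a
formula.
\begin{enumerate}
\item If $\theta$ is tame, the contraction of every connected model of
$\theta$ is one of the models $\Q_T$. The procedure lists exactly the
reduced models of $\theta$. There are at most $2^n$ of them, each with
at most $2^n$ worlds.
\item If $\theta$ is wild and the procedure returns $d$, then
\[
f_\theta(m)=m^{\left(\frac{k-1}{d}+o(1)\right)m}\qquad(m\to\infty).
\]
Moreover, $\theta$ has a reduced model with $2^{O(n)}$ worlds, and
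exactly $2^\kappa$ reduced models of each infinite cardinality $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from lemmas~\ref{lm:models} and~\ref{lm:tame}, since a
reduced model is its own contraction.

For part 2, take a wild open component $T$ with $d(T)=d$ and apply
lemmas~\ref{lm:heights} and~\ref{lm:rigid}. With $I=\kappa$ we obtain
$2^\kappa$ reduced models of cardinality $\kappa$, and there are no more
than $2^\kappa$ models of that cardinality altogether.

With $I=\{1,\dots,v\}$, the model $\HH_J$ has at most $cv+d|J|$ worlds,
where $c=2^{O(n)}$ does not depend on $v$ or $J$. Taking $v=1$ and
$J=\emptyset$ gives the small model. For large $m$, put
$v=\lceil m/\log m\rceil$ and $\rho=\lfloor(m-cv)/d\rfloor$. Then
$\rho=(1-o(1))m/d$ and $v^k/\rho=m^{k-1-o(1)}$. Counting the sets $J$ of
size $\rho$, we get
\[
f_\theta(m)\ \ge\ \binom{v^k}{\rho}\ \ge\
\Bigl(\frac{v^k}{\rho}\Bigr)^{\rho}
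\ =\ m^{\left(\frac{k-1}{d}-o(1)\right)m}.
\]

For the upper bound, let $\M$ be a reduced model of $\theta$ with at
most $m$ worlds, and let $T'$ be the component given by
lemma~\ref{lm:models}. If $T'$ is tame, then $\M$ is isomorphic to
$\Q_{T'}$. Otherwise $d(T')\ge d$, so the number $j$ of $\R_D$-classes
of $\M$ is at most $m/d$. Two worlds in one $\R_D$-class with the same
valuation are bisimilar. Hence $\M$ is determined by the set of
valuations in each of these classes and by the $k$ partitions of the set
of classes induced by the agents. We may number the classes so that the
first partition consists of intervals, which leaves at most $2^j$
choices for it. Each other partition can be chosen in at most $j^j$
ways. Therefore
\[
f_\theta(m)\ \le\ 2^n+\sum_{1\le j\le m/d}2^j\,j^{(k-1)j}\,
2^{j\,2^{|\ap|}}\ =\ m^{\left(\frac{k-1}{d}+o(1)\right)m}.
\]
\end{proof}

Call a model \emph{universal for $\theta$} if every world of every
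connected model of $\theta$ is bisimilar to one of its worlds.

\begin{corollary}\label{cor:universal}
A model universal for $\theta$ exists iff $\theta$ is tame, and then
there is a finite one.
\end{corollary}

\begin{proof}
If $\theta$ is tame, take the disjoint union of the $\Q_T$, or any
finite model if there is no open component. A universal model has at
least as many worlds as each reduced model of $\theta$, so none exists
if $\theta$ is wild.
\end{proof}

\section{Complexity of the procedure}

\begin{theorem}\label{th:complexity}
Fix $k\ge2$. The procedure runs in time $2^{O(n)}$. Given $\theta$ and a
finite set $\ap$ containing its atoms, it is \textbf{ExpTime}-complete
to decide whether $\theta$ has a reduced model, and also whether it has
infinitely many.
\end{theorem}

\begin{proof}
The elimination phase takes time polynomial in $2^n$. So do the
computation of the contractions $\Q_T$, the evaluation of $\theta$ in
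them, and the detection of isomorphic ones, which for reduced models is
a bisimilarity test. Finding $d(T)$ amounts to one set cover problem for
each $D$-view, over a universe of at most $n$ formulae. Dynamic
programming over the subsets of that universe takes time $2^{O(n)}$.

Consider the profile phase. Until it stops, each profile in a completed
set $P_j$ can be represented by a vertex of $T$. There are then at most
$2^nr^k=2^{O(n)}$ $j$-candidates. We cannot try all sets of candidates,
so we list the sets $\ent(X)$ directly.

Fix $(u,c)\in P_j$. Given sets $E^+$ and $E^-$ of entries, we can test
as follows whether some admissible $X$ has $E^+\subseteq\ent(X)$ and
$E^-\cap\ent(X)=\emptyset$. Take all candidates $(\D,\bar c)$ for
$(u,c)$ with $(\val(\D),\bar c)\notin E^-$, and discard each group that
violates (A2). What remains is the largest set that satisfies (A2) and
avoids $E^-$. The other requirements, namely (A1), (A3) and
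$E^+\subseteq\ent(X)$, are preserved when $X$ grows. So it suffices to
check them for this one set, which takes time $2^{O(n)}$.

Now decide the membership of the $2^{O(n)}$ possible entries one at a
time, by depth-first search, using the test to avoid dead ends. This
lists the distinct sets $\ent(X)$ with delay $2^{O(n)}$. At most $r$ of
them give profiles that are not foreign, so at most $r+1$ are generated
before the list ends or (P) stops. There are at most $r^2$ pairs $(u,c)$
and $r$ values of $j$. Hence the whole phase takes time $2^{O(n)}$.

For hardness, we use the \textbf{ExpTime}-hardness of satisfiability for
$\mathbf{S5}_k$ with common knowledge, $k\ge2$ (\cite{HM92}). Given
$\theta$, let $\ap$ contain an atom $p'$ not occurring in it. If
$\theta$ is unsatisfiable, it has no reduced model. Otherwise it has an
open component $T$, by lemma~\ref{lm:models}. Changing whether $p'$
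belongs to a state affects no other formula of that state, so $T$ is
closed under this change. The states of $T$ containing $p'$ thus form a
$T$-structure, and its $1$-profiles are foreign. So $\theta$ is wild and
has infinitely many reduced models.
\end{proof}

\section{The logic of reduced models}\label{sec:logic}

Let $\Omega$ be the canonical $\mathbf{S5}_k$ model over the finite set
$\ap$ (\cite{Aum99,FHMV95}). Its worlds are the maximal consistent sets
of basic formulae, and two of them are $\R_a$-related if they contain
the same formulae $\K a\vp$. We interpret $\DK$ and $\CK$ in $\Omega$ as
in any model, by intersection and reachability.

Let $\Q$ be a finite reduced model. For each world $q$ of $\Q$, choose a
basic formula $\nu_q$ true in $\Q$ exactly at $q$, which is possible by
the Hennessy--Milner theorem. Let $\lambda_q$ be the conjunction of
literals describing the valuation of $q$. Put
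\begin{align*}
\chi_\Q&=\CK\Bigl(\bigvee_q\nu_q\ \wedge\ \bigwedge_q\Bigl(\nu_q\to
\lambda_q\wedge\bigwedge_a\bigl(\K a\!\!\bigvee_{q'\in\R_a(q)}\!\!
\nu_{q'}\ \wedge\!\!\bigwedge_{q'\in\R_a(q)}\!\!\neg\K a\neg\nu_{q'}
\bigr)\Bigr)\Bigr),\\
\alpha_\Q&=\chi_\Q\to\CK\bigwedge_{(q,q')\in\R_D}
(\nu_q\to\neg\DK\neg\nu_{q'}).
\end{align*}
Here $\chi_\Q$ is the familiar characteristic formula of $\Q$. It holds
in a connected model iff the contraction of that model is $\Q$, and the
contraction map then sends exactly the worlds satisfying $\nu_q$ to $q$.
The formula $\alpha_\Q$ says that, in such a model, the agents cannot
jointly exclude anything that they cannot jointly exclude in $\Q$.

\begin{theorem}\label{th:logic}
For $k\ge2$ and finite non-empty $\ap$, the following are equivalent for
every formula $\vp$:
\begin{enumerate}\itemsep-2pt
\item $\vp$ is valid in all reduced models;
\item $\vp$ is valid in $\Omega$;
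\item $\vp$ is valid in all finite reduced models;
\item $\alpha_{\Q_1}\wedge\dots\wedge\alpha_{\Q_t}\to\vp$ is valid in
all models, for some finite reduced models $\Q_1,\dots,\Q_t$, $t\ge0$.
\end{enumerate}
These conditions are decidable in exponential time.
\end{theorem}

\begin{proof}
Distinct worlds of $\Omega$ disagree on a basic formula, so the
connected components of $\Omega$ are reduced. Thus 1 implies 2. On a
finite reduced model, the map sending a world to its basic theory is an
injective bounded morphism into $\Omega$, and hence an isomorphism onto
a component. Thus 2 implies 3. A reduced model satisfying $\chi_\Q$ is
isomorphic to $\Q$, where the consequent of $\alpha_\Q$ holds. Thus 4
implies 1.

Assume 3, and let $\theta=\neg\vp$. By theorem~\ref{th:main}, $\theta$
is tame. We claim that 4 holds with the models $\Q_T$, for $T$ open.
Otherwise some connected model $\M$ has a world satisfying $\theta$ and
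all the $\alpha_{\Q_T}$. Its contraction is one of the $\Q_T$, so $\M$
satisfies $\chi_{\Q_T}$ and the consequent of $\alpha_{\Q_T}$. The
contraction map preserves each $\R_a$, and therefore preserves $\R_D$.
The consequent of $\alpha_{\Q_T}$ is precisely the back condition for
$\R_D$. So the map preserves the truth of all formulae, and $\Q_T$ is a
finite reduced model of $\theta$, contrary to 3.

The last claim follows from theorem~\ref{th:complexity}.
\end{proof}

By example~\ref{ex:ignorance}, this logic can be strictly stronger than
\maelcd. The difference shows only when both group operators are
present.

\begin{theorem}
Every satisfiable $\DK$-free formula has a reduced model. Every
satisfiable $\CK$-free formula is wild, and so also has one.
\end{theorem}

\begin{proof}
For the first claim, contract a connected model of the formula.

For the second, let $\theta$ be $\CK$-free, of modal depth $\mu$, and
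true at a world $s$ of a connected model $\M$. Take $N>\mu+1$. On
$\{0,\dots,N\}$, let agent 1 identify $i$ with $i+1$ for even $i$, let
agent 2 do so for odd $i$, and give the other agents the identity
relation. Form the connected model $\M\times\{0,\dots,N\}$, with
componentwise relations and the valuations of $\M$. Its projection to
$\M$ satisfies the back and forth conditions for each $\R_a$ and for
$\R_D$. So $\theta$ is true at $(s,0)$.

Now make some atom $p$ false throughout level $\mu+1$ and true on all
higher levels. One step changes the level by at most one, so $\theta$
remains true at $(s,0)$. For $i>\mu+1$, the world $(s,i)$ is at distance
$i-\mu-1$ from the nearest $\neg p$-world. These worlds are therefore
pairwise non-bisimilar. As $N$ is arbitrary, part 1 of
theorem~\ref{th:main} shows that $\theta$ is not tame.
\end{proof}

\section{Concluding remarks}

Over a finite set of atoms, a formula of \maelcd\ either confines the
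agents' knowledge about each other to finitely many finite patterns, or
leaves enough freedom to give every world a name and to encode an
arbitrary relation. The tableau decides between these cases within the
complexity class of ordinary satisfiability. In the second case, the
leading term of $\log f_\theta(m)$ depends on the formula only through
one integer: the least number of worlds that the agents, pooling their
knowledge, can be left with in a structure over a wild component.

We have not treated the logic with common and distributed knowledge for
all coalitions (\cite{AGS12}). There, the data cells of our construction
could no longer be added independently, since each would create demands
on the classes of the intermediate coalitions. We leave open whether the
dichotomy persists for that logic, and which growth rates occur in it.

\end{document}
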